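\documentclass[10pt,technote]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newcommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\vc}[1]{{\boldsymbol{#1}}}
\newcommand{\vx}{\vc{x}}
\newcommand{\vu}{\vc{u}}
\newcommand{\vv}{\vc{v}}
\newcommand{\vw}{\vc{w}}
\newcommand{\ve}{\vc{e}}
\newcommand{\vp}{\vc{p}}
\newcommand{\vr}{\vc{r}}
\newcommand{\vxi}{\vc{\xi}}
\newcommand{\vo}{\vc{\omega}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}

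\begin{document}

\title{Sparse Packetized Predictive Control at Fixed Plant Order:
Within One Entry of Optimal in Polynomial Time, NP-Hard from Order Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complexity of computing the sparsest control packet in
$\ell^2$-constrained $\ell^0$ packetized predictive control. The plant is
linear, reachable and single-input, of order $n$. The horizon is $N$, and the
terminal weight solves the Riccati equation, as in the known stabilizing
design. For every fixed $n$, we give a polynomial-time algorithm that returns
a feasible packet with at most one nonzero entry more than the optimum. The
supports are taken from a state-independent codebook of size $N^{O(n^3)}$,
and this bound is uniform over all plants and weights. For $n\leq 2$, the
optimum itself is found in polynomial time. For every fixed $n\geq 3$, with the
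plant and the weights given as part of the input, finding the optimum is
NP-hard, and an exact codebook may have to contain all $2^N$ supports.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A controller that reaches its actuator through a lossy link can protect the
loop by sending, at every instant, a packet of $N$ planned inputs. The
actuator keeps the last packet that arrived and plays it out during dropouts.
This is \emph{packetized predictive control} (PPC) \cite{Bem98,QueNes11}.
Long bursts of dropouts call for a large $N$, and hence for long packets.
Nagahara, Quevedo and {\O}stergaard \cite{NQO14} proposed to send the packet
with the fewest nonzero entries among those that meet a quadratic cost bound.
They showed how to tune the bound so that the loop is asymptotically stable
under bounded dropouts. The scheme was later extended to disturbed plants
\cite{Bar21}; see \cite{Bal26} for a survey of sparsity in control.

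In \cite{NQO14}, the sparsest packet is approximated by a greedy method, on
the grounds that $\ell^0$ minimization is NP-hard \cite{Nat95}. However, the
result of \cite{Nat95} concerns arbitrary matrices. The matrices of PPC are
generated by a time-invariant plant of order $n$, and so are described by
$O(n^2)$ numbers, however large $N$ is. Hardness results for actuator
selection, such as \cite{Ols14}, let the order grow. In PPC it is the horizon
that grows, while the order stays fixed. To our knowledge, it has not been
determined whether the problem is hard in this regime, nor how close to the
optimum an efficient algorithm can come.

In this note we answer both questions, for reachable single-input plants and
the Riccati terminal weight used in \cite{NQO14}.
\begin{itemize}
\item For every fixed $n$, a feasible packet with \emph{at most one} nonzero
entry more than the optimum can be computed in polynomial time
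(Theorem~\ref{thm:one}). The cost bound is met exactly, so the stability
guarantee of \cite{NQO14} is retained.
\item For $n\leq2$, the optimum can be computed in polynomial time
(Proposition~\ref{prop:two}).
\item For every fixed $n\geq3$, computing the optimum is NP-hard
(Theorem~\ref{thm:hard}). The hard plants depend on $N$ and have entries with
polynomially many digits.
\end{itemize}
Thus, unless $\mathrm{P}=\mathrm{NP}$, the least additive error attainable in
polynomial time is zero for $n\leq2$ and one for each $n\geq3$.

The closest earlier work is that of Gao and Li \cite{GaoLi11} on
cardinality-constrained linear-quadratic control. Their dynamic program is
efficient for a scalar state, and they use branch-and-bound in general.
Our algorithm prunes a tree of Riccati iterates, an idea due to Lincoln and
Rantzer \cite{LinRan06} that is also used in sensor scheduling \cite{Vit12}.
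For banded quadratic problems with indicator variables, an approximation
scheme is given in \cite{Gom24}, with a running time that depends on the
condition number. In PPC the Hessian is not banded, and for unstable plants its
condition number grows exponentially with $N$. We prove a bound on the pruned
tree that is free of any conditioning, and we convert the remaining error in
the cost into a single entry. Classifying solutions by a small well-spread
subset, as we do, is a known device in fixed-dimensional experimental design
\cite{Bro24}.

For the hardness proof, a combinatorial problem has to be stored in a bounded
number of parameters. We store its constraints in the minimal polynomial of
one algebraic number, which an eigenvalue of the plant approximates. The
factorization step uses a method of Ljunggren \cite{Lju60}, in the form
developed for $0$--$1$ polynomials in \cite{FilMat04}. The notion of hardness
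after preprocessing is taken from \cite{BruNao90}.

Section~\ref{sec:PPC} states the problem. Section~\ref{sec:design} gives the
algorithm and its guarantees, and Section~\ref{sec:hardness} proves hardness.
Section~\ref{sec:example} presents a third-order example in which every
support is optimal for some state. Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation}
We put $\NN\eq\{0,\dots,N-1\}$. The unit vectors are $\ve_k$, the Euclidean
norm is $\|\cdot\|$, and $\|\vu\|_0\eq|\supp(\vu)|$. For a symmetric matrix
$X$, we write $\|\vx\|_X^2\eq\vx^\T X\vx$ and
$\langle\vv,\vw\rangle_X\eq\vv^\T X\vw$. Inequalities between symmetric
matrices refer to the semidefinite order. For a power series $\varphi$,
$\Theta(\varphi)$ is the lower triangular Toeplitz matrix, of the size given by
the context, whose first column lists the coefficients of $\varphi$. For a
polynomial $f$, $f_j$ is the coefficient of $z^j$,
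$\|f\|^2\eq\sum_jf_j^2$, and $f^*(z)\eq z^{\deg f}f(1/z)$. A polynomial is
\emph{binary} if its coefficients lie in $\{0,1\}$.

\section{Sparse Packetized Predictive Control}
\label{sec:PPC}

Consider the plant
\begin{equation}
 \vx(k+1)=A\vx(k)+Bu(k),\quad \vx(k)\in\R^n,\ u(k)\in\R,
 \label{eq:plant}
\end{equation}
with $(A,B)$ reachable. Given the current state $\vx$, the controller sends a
packet $\vu=[u_0,\dots,u_{N-1}]^\T$, where $N\geq2$. The predicted states are
$\vx'_0=\vx$ and $\vx'_{i+1}=A\vx'_i+Bu_i$. The problem posed in \cite{NQO14}
is to attain
\begin{equation}
\begin{split}
 s^\star(\vx)&\eq\min\{\|\vu\|_0:\vu\in\U(\vx)\},\\
 \U(\vx)&\eq\Bigl\{\vu:\|\vx'_N\|_P^2+\sum_{i=1}^{N-1}\|\vx'_i\|_Q^2
 \leq\|\vx\|_W^2\Bigr\}.
\end{split}
\label{eq:problem}
\end{equation}
Packets in $\U(\vx)$ are called \emph{feasible}. The following tuning is in
force throughout.

\begin{ass}[Riccati terminal weight]
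\label{ass:riccati}
The matrices $Q>0$ and $P>0$ satisfy
\[
 P=A^\T PA-A^\T PB(B^\T PB)^{-1}B^\T PA+Q,
\]
and the tolerance $\E\eq W-(P-Q)$ is positive definite.
\end{ass}

Let $\beta\eq B^\T PB$, $K\eq-\beta^{-1}B^\T PA$ and $A_K\eq A+BK$. The
Riccati equation is equivalent to the identity
\begin{equation}
 \|A\vx+Bu\|_P^2=\|\vx\|_{P-Q}^2+\beta(u-K\vx)^2.
 \label{eq:square}
\end{equation}
Taking $u=K\vx$ gives $P=Q+A_K^\T PA_K$, so $A_K$ is Schur stable. Summing
\eqref{eq:square} along the predictions shows that the cost in
\eqref{eq:problem} equals $\|\vx\|^2_{P-Q}+D(\vx,\vu)$, where
\[
 D(\vx,\vu)\eq\beta\sum_{i=0}^{N-1}(u_i-K\vx'_i)^2
\]
is the \emph{excess cost}. Hence $\vu$ is feasible if and only if
$D(\vx,\vu)\leq\|\vx\|_\E^2$.

Let $U$ be the matrix with rows $KA_K^i$, $i\in\NN$, and put
$\chi_A(z)\eq\det(I-zA)$ and $\chi_K(z)\eq\det(I-zA_K)$. Since
$1-zK(I-zA)^{-1}B=\chi_K(z)/\chi_A(z)$, we have
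\begin{equation}
\begin{split}
 D(\vx,\vu)&=\|\vu-U\vx\|_\Gamma^2,\\
 \Gamma&\eq\beta\,\Theta(\chi_K/\chi_A)^\T\Theta(\chi_K/\chi_A)>0.
\end{split}
 \label{eq:Gamma}
\end{equation}

By \cite[Theorem~14]{NQO14}, the state of the networked loop converges to zero
if at most $N-1$ consecutive packets are lost and
\begin{equation}
 \E<\lambda_{\min}(QP^{-1})\,P/c.
 \label{eq:stab}
\end{equation}
Here $c>0$ is an explicit constant with
$c\leq N\max_i\lambda_{\max}(\Phi_i^\T P\Phi_i\Gamma^{-1})$, where $\Phi_i$
maps $\vu$ to $\vx'_{i+1}$ when $\vx=\vc{0}$. The proof of that theorem uses
only that every transmitted packet is feasible.

\begin{rem}
Since a packet has $N$ entries, running times are measured in $N$ rather than
$\log N$. ``Polynomial time'' means polynomial in $N$ and in the binary length
of the data, which are then assumed rational. Bounds on the number of
arithmetic operations, comparisons included, also hold for real data.
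\end{rem}

\section{Design of Nearly Sparsest Packets}
\label{sec:design}

For a support $S\subseteq\NN$, define $X(S)\geq0$ by
\[
 \|\vx\|_{X(S)}^2=\min\{D(\vx,\vu):\supp(\vu)\subseteq S\}.
\]
The minimizing packet is linear in $\vx$. A \emph{codebook} is a family $\CC$
of supports that contains $\NN$. It defines the following control law: choose
a smallest $S\in\CC$ with
\begin{equation}
 \|\vx\|_{X(S)}^2\leq\|\vx\|_\E^2,
 \label{eq:law}
\end{equation}
and send the minimizing packet on $S$. Since $X(\NN)=0$, this law always
produces a feasible packet. Our aim is to construct a small codebook for which
it is nearly optimal.

\subsection{A Pruned Riccati Recursion}

For $S\subseteq\{j,\dots,N-1\}$, let $X_j(S)$ be the analogue of $X(S)$ for the
problem that starts at step $j$. Define maps $R_0$ and $R_1$ on positive
semidefinite matrices by
\begin{align*}
 \|\vx\|^2_{R_0(X)}&=\beta(K\vx)^2+\|A\vx\|_X^2,\\
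 \|\vx\|^2_{R_1(X)}&=\min_u\bigl\{\beta(u-K\vx)^2+\|A\vx+Bu\|_X^2\bigr\}.
\end{align*}
Then $X_N(\emptyset)=0$, and $X_j(S)$ is obtained from
$X_{j+1}(S\setminus\{j\})$ by applying $R_1$ if $j\in S$ and $R_0$ otherwise.
Both maps are monotone and concave, and $R_1\leq R_0$.

Fix a set $F\subseteq\NN$ of entries that are forced to be zero, and let
$I_j\eq\{j,\dots,N-1\}\setminus F$. For $S\subseteq I_j$ put
\[
 \Psi_j(S)\eq X_j(S)-X_j(I_j)\geq0.
\]
For $\sigma\geq0$, the procedure $\mathrm{Prune}(F,\sigma)$ builds lists
$\LL_{j,s}$ of $s$-element subsets of $I_j$. Initially
$\LL_{N,0}=\{\emptyset\}$ and all other lists are empty. For $j=N-1,\dots,0$
and $s=0,\dots,N$, it does the following.
\begin{enumerate}
\item Take as candidates the members of $\LL_{j+1,s}$ and, if $j\notin F$, the
sets $S\cup\{j\}$ with $S\in\LL_{j+1,s-1}$.
\item Scan the candidates in nondecreasing order of the trace of $\Psi_j$.
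\item Add a candidate $S$ to $\LL_{j,s}$, unless some $S'$ already in
$\LL_{j,s}$ satisfies $\Psi_j(S')\leq(1+\sigma)\Psi_j(S)$.
\end{enumerate}

\begin{lem}[Accuracy]
\label{lem:accuracy}
For every $S\subseteq I_j$ there is $S'\in\LL_{j,|S|}$ with
$\Psi_j(S')\leq(1+\sigma)^{N-j}\Psi_j(S)$.
\end{lem}
\begin{IEEEproof}
We use backward induction, the case $j=N$ being trivial. Let $R$ be the map
that $S$ applies at step $j$, and let $\bar X\eq X_{j+1}(I_{j+1})$. For
$t\geq1$ and $\Psi\geq0$, concavity gives
\[
 R(\bar X+t\Psi)-R(\bar X)\leq t\bigl(R(\bar X+\Psi)-R(\bar X)\bigr).
\]
Since $R(\bar X)\geq X_j(I_j)$, this inequality remains true when $R(\bar X)$
is replaced by $X_j(I_j)$ on both sides. Apply it with $t=(1+\sigma)^{N-j-1}$
and $\Psi=\Psi_{j+1}(S\setminus\{j\})$. By the induction hypothesis and
monotonicity, some candidate $S''$ of size $|S|$ has
$\Psi_j(S'')\leq t\Psi_j(S)$. Step~3 loses at most one more factor $1+\sigma$.
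\end{IEEEproof}

\subsection{Size of the Lists}

The matrices $\Psi_j(S)$ can be very badly conditioned, so one cannot simply
cover their range by a grid. We first show that, up to a polynomial factor, the
ill-conditioning of $\Gamma$ is confined to $n$ directions. Put
$\kappa_0\eq(2N)^{2n}$.

\begin{lem}[Structure of $\Gamma$]
\label{lem:structure}
Let $\Gamma$ be the matrix \eqref{eq:Gamma} for any horizon not exceeding $N$.
There are $\gamma>0$ and a real matrix $V$ with $n$ columns such that
\begin{equation}
 \frac{\gamma}{\kappa_0}(I+VV^\T)\leq\Gamma\leq\gamma\kappa_0(I+VV^\T).
 \label{eq:structure}
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. Put
$m_A\eq\prod_{|\lambda_i|>1}|\lambda_i|$ and define the real polynomial
\[
 \tilde\chi(z)\eq\prod_{|\lambda_i|\leq1}(1-\lambda_iz)
 \prod_{|\lambda_i|>1}(1-z/\bar\lambda_i).
\]
For $|a|\leq1$, the spectral norms of $\Theta(1-az)$ and of its inverse are at
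most $2$ and $N$, respectively. Since $A_K$ is Schur stable, the matrix
$L\eq\Theta(\chi_K/\tilde\chi)$ therefore satisfies
$\kappa_0^{-1}I\leq L^\T L\leq\kappa_0I$.

The function $\varphi\eq\chi_A/(m_A\tilde\chi)$ is a Blaschke product of degree
at most $n$, with $\varphi(0)\neq0$. Multiplication by $\varphi$ is an isometry
of the Hardy space $H^2$ whose range has codimension at most $n$. Compress the
projection onto this range to the leading coefficients. By triangularity, this
gives $\Theta(\varphi)\Theta(\varphi)^\T$, which is thus the identity minus a
positive semidefinite matrix of rank at most $n$. Its inverse has the form
$I+V_0V_0^\T$, where $V_0$ has $n$ columns.

Now $\Theta(\chi_K/\chi_A)=m_A^{-1}\Theta(\varphi)^{-1}L$. Hence
$\Gamma=\gamma(L^\T L+VV^\T)$ with $\gamma=\beta/m_A^2$ and $V=L^\T V_0$, which
gives \eqref{eq:structure}.
\end{IEEEproof}

The quantities $\gamma$ and $V$ are used only in the analysis. We write
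$V_k\in\R^n$ for the transpose of the $k$-th row of $V$.

Every finite family in $\R^n$ contains a subfamily of at most $n$ vectors of
which every member is a linear combination with coefficients in $[-1,1]$. To
see this, take a basis of the span that has maximal volume and apply Cramer's
rule. We call such a subfamily a \emph{spanner}.

\begin{lem}[List size]
\label{lem:size}
Let $\sigma>0$ and $\kappa\eq3(nN)^2\kappa_0$. For every $F$, $j$ and $s$,
\[
 |\LL_{j,s}|\leq(N+1)^{2n}\bigl(1+2n\kappa^2/\sigma\bigr)^{n(n+1)/2}.
\]
\end{lem}
\begin{IEEEproof}
Consider the problem that starts at step $j$, with its own $\Gamma$ and $V$.
Let $\bar U_k\vx$ be the $k$-th entry of the minimizing packet on $I_j$. For
$S\subseteq I_j$ put $Z\eq I_j\setminus S$. By Pythagoras' theorem,
$\|\vx\|^2_{\Psi_j(S)}$ is the minimum of $\|\vv\|_\Gamma^2$ over all $\vv$
supported on $I_j$ with $v_k=\bar U_k\vx$ for $k\in Z$. Replace $\Gamma$ by
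$I+VV^\T$ and minimize over the entries in $S$. By \eqref{eq:structure},
$\|\vx\|^2_{\Psi_j(S)}/\gamma$ is within a factor $\kappa_0$ of
\[
 \psi_S(\vx)\eq\sum_{k\in Z}(\bar U_k\vx)^2
 +\Bigl\|\sum_{k\in Z}V_k\bar U_k\vx\Bigr\|^2_{H_S^{-1}},
\]
where $H_S\eq I+\sum_{k\in S}V_kV_k^\T$.

Let $Z_0\subseteq Z$ index a spanner of $\{\bar U_k\}_{k\in Z}$, and let
$S_0\subseteq S$ index a spanner of $\{V_k\}_{k\in S}$. Call $(Z_0,S_0)$ the
\emph{class} of $S$. There are at most $(N+1)^{2n}$ classes. Let $Z_1$ be the
set of $k\in I_j$ for which $V_k$ is not a combination of
$\{V_i\}_{i\in S_0}$ with coefficients in $[-1,1]$. Then $Z_1\subseteq Z$, and
$Z_1$ depends only on the class. With $H\eq H_{S_0}$, put
\begin{gather*}
 a^2\eq\sum_{k\in Z_0}(\bar U_k\vx)^2,\qquad
 b\eq\Bigl\|\sum_{k\in Z_1}V_k\bar U_k\vx\Bigr\|_{H^{-1}},\\
 b'\eq\Bigl\|\sum_{k\in Z}V_k\bar U_k\vx\Bigr\|_{H^{-1}},
\end{gather*}
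where $a\geq0$. By the Cauchy--Schwarz inequality,
$|\bar U_k\vx|\leq\sqrt n\,a$ for $k\in Z$. Likewise, for
$k\in I_j\setminus Z_1$ we have $V_kV_k^\T\leq n(H-I)$, and so
$\|V_k\|_{H^{-1}}\leq\sqrt n$. It follows that $H\leq H_S\leq nNH$ and
$|b-b'|\leq nNa$. Consequently,
\[
 a^2+\frac{b'^2}{nN}\leq\psi_S(\vx)\leq nNa^2+b'^2,
\]
and $\psi_S(\vx)$ is within a factor $3(nN)^2$ of $a^2+b^2$. The latter is a
quadratic form in $\vx$ that depends only on the class. Thus each class has a
matrix $\bar\Psi\geq0$ such that
$\kappa^{-1}\bar\Psi\leq\Psi_j(S)\leq\kappa\bar\Psi$ for all its members $S$.

Factor out the kernel of $\bar\Psi$ and choose coordinates in which
$\bar\Psi=I$. The matrices of the class then have entries in
$[-\kappa,\kappa]$ and are bounded below by $\kappa^{-1}I$. Divide the range of
each entry into intervals of length $\sigma/(n\kappa)$. Two matrices in the
same cell differ by at most $\sigma/\kappa$ in spectral norm, so each is at
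most $1+\sigma$ times the other. Step~3 therefore keeps at most one support
per class and cell.
\end{IEEEproof}

\subsection{Trading the Error for One Entry}

It remains to cancel the error in Lemma~\ref{lem:accuracy} with one additional
entry. We will show that one entry removes an inverse polynomial fraction of
$\|\vx\|^2_{\Psi_0(S)}$, provided that $F$ is suitably chosen. This is the
reason for introducing forced zeros.

For $S_0\subseteq\NN$, let $\dist_k(S_0)$ be the distance, in the norm
$\|\cdot\|_\Gamma$, from $\ve_k$ to the span of $\{\ve_i\}_{i\in S_0}$. Let
$\FF$ be the family of all sets
\[
 \{k\in\NN:\dist_k(S_0)>\dist_l(S_0)\},\quad |S_0|\leq n,\ l\in\NN.
\]
This family has at most $N(N+1)^n$ members and contains the empty set. It is
computed from $\Gamma$ by comparing squared distances. Put
\[
 \varepsilon_0\eq\bigl((n+1)N\kappa_0^2\bigr)^{-1}.
\]

\begin{lem}[One more entry]
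\label{lem:entry}
For every nonempty $S\subseteq\NN$ there is $F\in\FF$, disjoint from $S$, with
the following property. For every $\vx$ there is
$S^+\subseteq\NN\setminus F$ such that $|S^+|\leq|S|+1$ and
\[
 \|\vx\|^2_{\Psi_0(S^+)}\leq(1-\varepsilon_0)\|\vx\|^2_{\Psi_0(S)}.
\]
\end{lem}
\begin{IEEEproof}
Let $S_0\subseteq S$ index a spanner of $\{V_k\}_{k\in S}$, let $l$ maximize
$\dist_l(S_0)$ over $S$, and let $F$ be the corresponding member of $\FF$.
Then $F\cap S=\emptyset$. If $l\notin S_0$, write
$V_l=\sum_{i\in S_0}t_iV_i$ with $|t_i|\leq1$. The vector
$\ve_l-\sum_it_i\ve_i$ is annihilated by $V^\T$ and has squared norm at most
$n+1$. Hence \eqref{eq:structure} gives
\begin{equation}
 \dist_k(S_0)^2\leq\dist_l(S_0)^2\leq(n+1)\gamma\kappa_0,\quad k\notin F.
 \label{eq:dist}
\end{equation}
If $l\in S_0$, then \eqref{eq:dist} holds trivially. For $k\notin F\cup S$, let
$\vw_k$ be $\ve_k$ minus its $\Gamma$-orthogonal projection onto the span of
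$\{\ve_i\}_{i\in S_0}$, so that $\|\vw_k\|_\Gamma=\dist_k(S_0)$.

Let $\vu$ and $\bar\vu$ be the minimizing packets on $S$ and on
$\NN\setminus F$, and put $\vv\eq\vu-\bar\vu$. Then
$\psi\eq\|\vv\|_\Gamma^2=\|\vx\|^2_{\Psi_0(S)}$. If $\psi=0$, take $S^+=S$.
Otherwise, note that $\vv$ vanishes on $F$ and is $\Gamma$-orthogonal to
$\ve_i$ for all $i\in S$. Therefore
\[
 \psi=\sum_{k\notin F\cup S}v_k\langle\vv,\ve_k\rangle_\Gamma
 =\sum_{k\notin F\cup S}v_k\langle\vv,\vw_k\rangle_\Gamma.
\]
By \eqref{eq:structure}, $(\sum_k|v_k|)^2\leq N\kappa_0\psi/\gamma$. So some
$k\notin F\cup S$ satisfies
$\langle\vv,\vw_k\rangle_\Gamma^2\geq\gamma\psi/(N\kappa_0)$. The packets
$\vu-t\vw_k$, $t\in\R$, are supported on $S^+\eq S\cup\{k\}$. Using
\eqref{eq:dist}, we obtain
\[
\begin{split}
 \|\vx\|^2_{\Psi_0(S^+)}&\leq\min_t\|\vv-t\vw_k\|_\Gamma^2\\
 &=\psi-\frac{\langle\vv,\vw_k\rangle_\Gamma^2}{\|\vw_k\|_\Gamma^2}
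 \leq(1-\varepsilon_0)\psi.
\end{split}
\]
This proves the lemma.
\end{IEEEproof}

We can now state the main design result.

\begin{thm}[Within one entry of optimal]
\label{thm:one}
Under Assumption~\ref{ass:riccati}, let $\CC$ be the union of the lists
$\LL_{0,s}$ produced by $\mathrm{Prune}(F,\varepsilon_0/(2N))$, over all $s$
and all $F\in\FF$.
\begin{enumerate}
\item For every $\vx\in\R^n$ and $S\subseteq\NN$, there is $S'\in\CC$ with
\[
 |S'|\leq|S|+1,\qquad\|\vx\|^2_{X(S')}\leq\|\vx\|^2_{X(S)}.
\]
In particular, for every state and tolerance, the law \eqref{eq:law} returns a
feasible packet with at most $s^\star(\vx)+1$ nonzero entries.
\item The codebook has $N^{O(n^3)}$ members. Constructing it and evaluating
the law take $N^{O(n^3)}$ arithmetic operations, with absolute implied
constants. For fixed $n$ and rational data, both take polynomial time.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
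The run with $F=\emptyset$ shows that $\emptyset,\NN\in\CC$. For
$S\neq\emptyset$, take $F$ and $S^+$ from Lemma~\ref{lem:entry}. Since
$(1+\varepsilon_0/(2N))^N\leq1+\varepsilon_0$, Lemma~\ref{lem:accuracy} gives
$S'\in\CC$, disjoint from $F$, with $|S'|=|S^+|$ and
\[
 \|\vx\|^2_{\Psi_0(S')}\leq(1+\varepsilon_0)(1-\varepsilon_0)
 \|\vx\|^2_{\Psi_0(S)}\leq\|\vx\|^2_{\Psi_0(S)}.
\]
Adding $\|\vx\|^2_{X(\NN\setminus F)}$ to both sides proves the first claim.

For $\sigma=\varepsilon_0/(2N)$ and $N\geq2$, we have
$n\kappa^2/\sigma=N^{O(n)}$. By Lemma~\ref{lem:size}, each list has
$N^{O(n^3)}$ members, and there are $N^{O(n)}$ lists in all. The number of
semidefiniteness tests is quadratic in the list sizes, and each test takes
$O(n^3)$ operations by symmetric elimination. For rational data, every
$X_j(S)$ and every $\dist_k(S_0)^2$ is a Schur complement of a rational matrix
of polynomial binary length. All numbers that occur therefore have polynomial
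length in lowest terms.
\end{IEEEproof}

Since the packets are feasible, the loop is asymptotically stable under
\eqref{eq:stab} and at most $N-1$ consecutive dropouts.

\begin{rem}
Theorem~\ref{thm:one} also covers the sparsity-constrained problem in
\cite[Remark~2]{NQO14}: with $s+1$ entries, the codebook does at least as well
as the best packet with $s$ entries. Moreover, if the actuator stores $\CC$,
then the positions of the nonzero entries can be sent with $O(n^3\log N)$ bits,
however many such entries there are.
\end{rem}

For low orders, the additional entry is not needed.

\begin{prop}[Order at most two]
\label{prop:two}
Let $n\leq2$ and let Assumption~\ref{ass:riccati} hold. Then
$\mathrm{Prune}(\emptyset,0)$ runs in polynomial time. It yields a codebook
with at most $N^2+1$ members, for which the law \eqref{eq:law} attains
$s^\star(\vx)$ at every $\vx$.
\end{prop}
\begin{IEEEproof}
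Here $\Psi_j=X_j$, and optimality follows from Lemma~\ref{lem:accuracy}. Since
$B^\T PA_K=0$, the matrix $A_K$ has rank at most one. The substitution
$u=K\vx+v$ shows that $\|\vx\|^2_{R_1(X)}$ is a quadratic form in $A_K\vx$. So
all values of $R_1$ are nonnegative multiples of one fixed matrix. As $R_0$ is
monotone, the matrices $X_j(S)$ of the supports with a given least element are
totally ordered. Steps~2 and~3 keep at most one of these in each list. Hence
each list has at most $N$ members, and $\LL_{0,0}$ has one.
\end{IEEEproof}

\section{Hardness Analysis}
\label{sec:hardness}

We reduce from the NP-complete problem \emph{Exact Cover by 3-Sets}
\cite{GarJoh79}. Given a family of three-element subsets of $\{1,\dots,3d\}$,
it asks whether $d$ of them partition this set. We first turn it into a
subset-sum problem whose weights are the powers of a single number. We then
embed that problem in \eqref{eq:problem}. Throughout this section,
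\[
 \Delta\eq2^{-N^2},\qquad\delta\eq\Delta^{10}.
\]

\subsection{Subset Sums of a Geometric Sequence}

\begin{lem}[Vanishing polynomials]
\label{lem:multiples}
Let $f$ be a binary polynomial of degree $m\geq2$ that contains only even
powers and has $f(0)=1$. Let $\ell\geq1$, and let $M\geq5m+\ell$ be odd. Then
$z^M=f(z)$ has a root $\lambda\in[2^{1/M},2)$. Suppose that $g$ is an integer
polynomial with
\[
 \deg g<M+\ell,\qquad g(\lambda)=0,
\]
and $g_j\geq0$ for $m+\ell\leq j<M$. Then $g=(f-z^M)q$ for an integer
polynomial $q$ of degree less than $\ell$.
\end{lem}
\begin{IEEEproof}
The function $z^M-f(z)$ is negative at $1$ and positive at $2$. A root
$\lambda\in(1,2)$ satisfies $\lambda^M=f(\lambda)\geq2$.

Let $C\eq f+z^M$, so that $C(-z)=f(z)-z^M$, and let $k\eq f(1)$. Write
$C=C_1C_2$ with monic integer factors, where $C_1$ is the minimal polynomial of
$-\lambda$. Following Ljunggren, put $w\eq\pm C_1C_2^*$, with the sign chosen
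so that $w(1)>0$. Then $\deg w=M$, $w(0)\neq0$ and $ww^*=CC^*$. Comparing the
coefficients of $z^M$, and the values at $1$, gives
$\sum_jw_j^2=k+1=\sum_jw_j$. Hence $w$ is binary, and the exponents of $w$ and
of $C$ have the same multiset of differences.

Exactly $k$ of the positive differences lie in $[M-m,M]$, and the others are at
most $m$. Since $0$ is an exponent of $w$, all its exponents lie in $[0,m]$ or
in $[M-m,M]$. Let these two groups have $k_1$ and $k_2$ members. Differences
between the groups are at least $M-2m>m$. So $k_1k_2=k$ and $k_1+k_2=k+1$, and
one group is a singleton. The large differences then determine the other group,
which gives $w=C$ or $w=C^*$.

If $w=C^*$, then $C_1^*=\pm C_1$, and so $C(-1/\lambda)=0$. This is impossible
because $f(1/\lambda)\geq1>\lambda^{-M}$. Thus $w=C$ and $C_2^*=\pm C_2$. It
follows that $C_2$ divides both $C$ and $C^*=1+z^{M-m}f^*$, and hence divides
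\[
 \phi\eq f^*C-z^mC^*=ff^*-z^m.
\]
The polynomial $\phi$ is even and has degree $2m$. Its coefficients are
nonnegative, and $\phi_0=\phi_{2m}=1$.

Now $C_1(-z)$ divides $g$, and $C_2(-z)$ divides $\phi$. Therefore
\begin{equation}
 \phi g=fh-z^Mh
 \label{eq:division}
\end{equation}
for a polynomial $h$ of degree less than $2m+\ell$. For $3m+\ell\leq j<M$, the
coefficient of $z^j$ on the right is zero. On the left it equals
$\sum_{i=0}^{2m}\phi_ig_{j-i}$, a sum of nonnegative terms. So
$g_j=g_{j-2m}=0$. Since $M\geq5m+\ell$, this shows that $g_j=0$ whenever
$m+\ell\leq j<M$.

We may thus write $g=\tilde g-z^Mq$, with integer polynomials $\tilde g$ and
$q$ of degrees less than $m+\ell$ and $\ell$. Separating the powers below $z^M$
from the others in \eqref{eq:division} gives $h=\phi q$ and $\phi\tilde g=fh$.
Hence $\tilde g=fq$.
\end{IEEEproof}

\begin{lem}[Encoding exact cover]
\label{lem:encoding}
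From $d$ alone one can compute an integer $N\geq10$ and a rational
$\theta\in[1+1/(3N),2]$. From any instance of Exact Cover on $\{1,\dots,3d\}$,
one can further compute a polynomial $b$ of degree less than $N$ with
coefficients in $\{-1,0,1\}$, and an integer $\zeta\in[\|b\|^2,N]$. The
computations take time polynomial in $d$, the value of $N$ is polynomial in
$d$, and the following hold.
\begin{enumerate}
\item If there is an exact cover, then some binary polynomial $y$ of degree
less than $N$ satisfies $y(1)=\zeta$ and $|y(\theta)-b(\theta)|\leq\Delta^9$.
\item If there is none, then every binary polynomial $y$ of degree less than
$N$ satisfies $|y(\theta)-b(\theta)|\geq\Delta/2$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
List \emph{all} three-element subsets of $\{1,\dots,3d\}$ as
$\tau_1,\dots,\tau_t$. An instance is then a set $\II\subseteq\{1,\dots,t\}$.
Put $a_v\eq4tv^2+2v$. The differences $a_v-a_{v'}$ with $v\neq v'$ are all
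distinct. Indeed, half of such a difference determines $v-v'$ by reduction
modulo $2t$, and then determines $v+v'$. Let $\ell\eq a_t+2$ and
$\pi_j\eq(2j+1)\ell$, and define
\[
 f(z)\eq1+z^\ell+\sum_{j=1}^{6d}\ \sum_{v:\lceil j/2\rceil\in\tau_v}
 z^{\pi_j-a_v}.
\]
This polynomial is binary and even, $f(1)=6t+2$, and its degree $m$ exceeds
$\pi_{6d}-\ell$. Put $M\eq5m+\ell+1$ and $N\eq M+\ell$. Let $\lambda$ be the
root in Lemma~\ref{lem:multiples}, and find a rational
$\theta\in[\lambda-\delta,\lambda]$ by bisection. Since $\lambda\geq2^{1/N}$,
we have $\theta\geq1+1/(3N)$. Finally, put
\[
 b(z)\eq(z^\ell+z^M)\sum_{k=0}^{\ell-1}z^k-\sum_{v\in\II}z^{\ell+a_v}
 -\sum_{i=1}^{3d}z^{\pi_{2i}}
\]
and $\zeta\eq b(1)+(6t+1)d$. Then $\|b\|^2=b(1)+6d\leq\zeta$. Also,
$\zeta\leq2\ell+2d\ell\leq N$.

Consider polynomials of the form
\begin{equation}
 y=b+(f-z^M)q,\qquad\deg q<\ell.
 \label{eq:yq}
\end{equation}
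The products of $q$ with $1$, with $z^\ell$, with the $j$-th inner sum in $f$,
and with $z^M$ occupy disjoint ranges of exponents. These are $[0,\ell)$,
$[\ell,2\ell)$, $(\pi_j-\ell,\pi_j+\ell)$ and $[M,N)$, respectively.

Suppose that there is an exact cover, and let $q$ be the sum of $z^{a_v}$ over
its $d$ members. In the $j$-th range, $fq$ has the coefficient $1$ at $\pi_j$.
Its other coefficients there are $0$ or $1$, because the differences
$a_v-a_{v'}$ are distinct. In the remaining ranges, \eqref{eq:yq} has
coefficients $0$ or $1$ by the choice of $b$. So $y$ is binary, with
$y(1)=\zeta$ and $y(\lambda)=b(\lambda)$.

Conversely, let $y$ be binary, of degree less than $N$, with
$y(\lambda)=b(\lambda)$. Since $b_j=0$ for $m+\ell\leq j<M$,
Lemma~\ref{lem:multiples} applies to $g=y-b$ and gives \eqref{eq:yq}. The range
$[0,\ell)$ shows that $q$ is binary. The range $[\ell,2\ell)$ shows that its
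exponents are among the $a_v$ with $v\in\II$. For $i\in\{1,\dots,3d\}$, the sum
$\sum_{v:i\in\tau_v}q_{a_v}$ lies in $\{0,1\}$ by the coefficient at
$\pi_{2i-1}$, and in $\{1,2\}$ by the coefficient at $\pi_{2i}$. It therefore
equals $1$, and $q$ describes an exact cover.

It remains to pass from $\lambda$ to $\theta$. For binary $y$ of degree less
than $N$, the coefficients of $g=y-b$ have modulus at most $2$. Hence
\[
 |g(\theta)-g(\lambda)|\leq N2^N\delta\leq\Delta^9.
\]
The number $\lambda$ is an algebraic integer of degree less than $N$. Its
conjugates are roots of $z^M-f(z)$, so they have modulus less than $2$, and
$|g|\leq2^{N+1}$ at each of them. If $g(\lambda)\neq0$, then the product of the
values of $g$ at all the conjugates is a nonzero integer. In that case
$|g(\lambda)|\geq2^{-(N+1)(N-1)}\geq\Delta$. Both claims follow.
\end{IEEEproof}

\subsection{Embedding in a Plant of Order Three}

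We use three modes. A delay makes the cost equal to the input energy. A barely
unstable mode makes every zero entry cost almost exactly one. A third mode
measures the error in the subset sum. The \emph{zero pattern} of a packet $\vu$
is the binary polynomial $\sum_{k:u_k=0}z^{N-1-k}$.

\begin{lem}[Embedding]
\label{lem:embedding}
Fix $n\geq3$. Given $N\geq10$ and a rational $\theta\in[1+1/(3N),2]$, one can
compute a reachable plant of order $n$ and rational matrices $Q,P>0$ that
satisfy the Riccati equation, with the following property. Let $\E=\eta I$ for
any rational $\eta\in(0,\delta^3]$. Given a polynomial $b$ of degree less than
$N$ with coefficients in $\{-1,0,1\}$, and an integer $\zeta\in[\|b\|^2,N]$,
one can compute a rational state $\vx$ such that:
\begin{enumerate}
\item If $y$ is binary, $\deg y<N$, $y(1)=\zeta$ and
$|y(\theta)-b(\theta)|\leq\Delta^9$, then some feasible packet has the zero
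pattern $y$.
\item If a feasible packet has at least $\zeta$ zero entries, then its zero
pattern $y$ satisfies $|y(\theta)-b(\theta)|<\Delta/2$.
\end{enumerate}
All computations take polynomial time.
\end{lem}
\begin{IEEEproof}
\emph{The plant.} Put $\mu\eq1+\delta$ and $\alpha\eq\theta/\mu$, so that
$1+1/(4N)\leq\alpha<2$. Take $B\eq[1,\dots,1]^\T$ and
$A\eq\diag(\lambda_1,\dots,\lambda_n)$, where
\[
 \lambda_1=0,\quad\lambda_2=\alpha,\quad\lambda_3=\mu,\quad
 \lambda_i=1/i\ \ (i\geq4).
\]
The eigenvalues are distinct, so the plant is reachable.

Define square-summable sequences by $p_k\eq\alpha^{-k-1}$ and
$r_k\eq\mu^{-k-1}$, $k\geq0$, and write $\vxi\eq[x_2,x_3]^\T$. Call a
square-summable input $\tilde\vu$ \emph{admissible} for $\vx$ if
\begin{equation}
 \langle\tilde\vu,\vp\rangle=-x_2,\qquad\langle\tilde\vu,\vr\rangle=-x_3.
 \label{eq:admissible}
\end{equation}
The least energy $\|\tilde\vu\|^2$ of an admissible input is
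$J^\star\eq\|\vxi\|_\Pi^2$, where $\Pi$ is the inverse of the Gram matrix of
$\vp$ and $\vr$. This matrix is rational.

\emph{The weights.} An input is admissible for $\vx$ if and only if its shift
is admissible for $A\vx+B\tilde u_0$. By the principle of optimality, the
semidefinite forms
\[
 \|\vx\|_{Q_0}^2\eq x_1^2,\qquad\|\vx\|_{P_0}^2\eq x_1^2+\|\vxi\|_\Pi^2
\]
satisfy \eqref{eq:square}, with $\beta$ and $K$ computed from $P_0$. The
feedback $K$ generates the admissible input of least energy. That input is a
combination of $\vp$ and $\vr$, and it drives the state to zero. So $A_K$ is
Schur stable. Summing \eqref{eq:square} gives
\begin{equation}
 D(\vx,\vu)=J(\vu)-J^\star,
 \label{eq:energy}
\end{equation}
where $J(\vu)$ is the least energy of an admissible input that begins with
$\vu$.

We now make the weights definite without changing $\beta$ and $K$. Let
$w_i\eq(1-\lambda_i^2)^{-1}$, and define a symmetric matrix $Y$ by
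$\vx^\T Y\vx=\sum_{i\geq2}w_i(x_i-x_1)^2$. Put
\[
 P\eq P_0+\epsilon Y,\qquad Q\eq Q_0+\epsilon(Y-A^\T YA),
\]
with $\epsilon\eq(1+\sum_{i\geq2}|w_i-w_i^2|)^{-1}$. Since $YB=\vc{0}$, the
pair $(Q,P)$ satisfies \eqref{eq:square} with the same $\beta$ and $K$. Hence
it satisfies the Riccati equation, and \eqref{eq:energy} still holds. Moreover,
\[
 \|\vx\|_Q^2=x_1^2+\epsilon\sum_{i\geq2}
 \bigl((x_i-w_ix_1)^2+(w_i-w_i^2)x_1^2\bigr),
\]
so $Q>0$. Then $P=Q+A_K^\T PA_K$ and the stability of $A_K$ give $P>0$.

\emph{The cost of a zero pattern.} Put $G\eq\|\vr\|^2=(\mu^2-1)^{-1}$, and
choose
\[
 x_2\eq\theta^{-N}b(\theta)-\langle\vp,\vr\rangle,\qquad x_3\eq-G,
\]
and $x_i\eq0$ for $i\geq4$. The entry $x_1$ does not affect \eqref{eq:energy}
and will be chosen last. Let $Z\subseteq\NN$, put
$y\eq\sum_{k\in Z}z^{N-1-k}$, and let $\vr^Z$ be $\vr$ with the entries in $Z$
replaced by zero. Write an input that vanishes on $Z$ as
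$\tilde\vu=\vr^Z+\vo$. Since $p_kr_k=\theta^{-k-1}$, the conditions
\eqref{eq:admissible} become
\begin{equation}
 \langle\vo,\vp\rangle=\theta^{-N}\bigl(y(\theta)-b(\theta)\bigr),\quad
 \langle\vo,\vr\rangle=G_Z,
 \label{eq:omega}
\end{equation}
where $G_Z\eq\sum_{k\in Z}r_k^2$. As $\vo$ vanishes on $Z$, they imply
\begin{equation}
 \|\tilde\vu\|^2=G+G_Z+\|\vo\|^2.
 \label{eq:split}
\end{equation}
We will use three estimates. First, $|Z|-\Delta^9\leq G_Z\leq|Z|$, because
$\mu^{-2N}\geq1-2N\delta$. Second, $\|\vp\|^2=(\alpha^2-1)^{-1}\leq2N$. Third,
the squared cosine of the angle between $\vp$ and $\vr$ is
\begin{equation}
 \frac{(\alpha^2-1)(\mu^2-1)}{(\theta-1)^2}\leq81N^2\delta\leq\Delta^9.
 \label{eq:angle}
\end{equation}

Suppose that $|Z|\geq\zeta$ and $|y(\theta)-b(\theta)|\geq\Delta/2$. By
\eqref{eq:omega}, $\|\vo\|^2\geq\Delta^2/(2N4^{N+1})\geq\Delta^3$. So every
packet that vanishes on $Z$ has
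\begin{equation}
 J(\vu)\geq G+\zeta+\Delta^3-\Delta^9.
 \label{eq:no}
\end{equation}

Suppose instead that $|Z|=\zeta$ and $|y(\theta)-b(\theta)|\leq\Delta^9$. Take
the solution $\vo$ of \eqref{eq:omega} that has least norm among those
supported on $k\geq N$. The restrictions of $\vr$ and $\vp$ to this range have
squared norms at least $1/(6\delta)$ and $4^{-N}/3$. Their angle also satisfies
\eqref{eq:angle}, so their normalized Gram matrix is at least $I/2$. Hence
\[
 \|\vo\|^2\leq2\bigl(6N^2\delta+3\cdot4^N\Delta^{18}\bigr)\leq\Delta^9.
\]
The first $N$ entries of $\vr^Z$ thus form a packet with the zero pattern $y$
and
\begin{equation}
 J(\vu)\leq G+\zeta+\Delta^9.
 \label{eq:yes}
\end{equation}

\emph{The tolerance.} We have $|\theta^{-N}b(\theta)|\leq\|b\|\,\|\vp\|$,
because $\theta>\alpha$. Using \eqref{eq:omega}--\eqref{eq:angle} with
$Z=\emptyset$, we obtain
\[
 J^\star\leq G+\frac{\|b\|^2}{1-\Delta^9}\leq G+\zeta+\Delta^8.
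\]
So $\tau\eq G+\zeta+\Delta^4-J^\star$ is at least $\Delta^4/2$. On the other
hand, $|x_2|\leq4N$ and $|x_3|\leq1/(2\delta)$, which gives
$\eta\|\vxi\|^2\leq\delta<\tau$. By bisection we can therefore find a rational
$x_1$ such that $\|\vx\|_\E^2=\eta(x_1^2+\|\vxi\|^2)$ differs from $\tau$ by at
most $\Delta^5$. By \eqref{eq:energy}, a packet that satisfies \eqref{eq:yes}
is then feasible, and one that satisfies \eqref{eq:no} is not.
\end{IEEEproof}

\begin{thm}[NP-completeness from order three]
\label{thm:hard}
Fix $n\geq3$. Given a horizon $N$, an integer $s$, and rational data
$A,B,Q,P,W,\vx$ of order $n$, with $(A,B)$ reachable and
Assumption~\ref{ass:riccati} satisfied, it is NP-complete to decide whether
$s^\star(\vx)\leq s$. This remains true under the stability
condition~\eqref{eq:stab}.

Moreover, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the question cannot be
decided from $(\vx,s)$ by Boolean circuits of polynomial size, even if the
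circuit may depend arbitrarily on $(A,B,Q,P,W,N)$.
\end{thm}
\begin{IEEEproof}
A support is a certificate, since \eqref{eq:law} can be checked in polynomial
time. So the problem is in NP.

Given an instance of Exact Cover, take $N,\theta,b,\zeta$ from
Lemma~\ref{lem:encoding} and apply Lemma~\ref{lem:embedding}. The right side of
\eqref{eq:stab} does not depend on $\eta$. Bounding the eigenvalues in it by
traces and determinants gives a rational $\eta\leq\delta^3$ of polynomial
length for which \eqref{eq:stab} holds. Put $W=P-Q+\eta I$ and $s=N-\zeta$.

If there is an exact cover, then the first claims of the two lemmas give a
feasible packet with $s$ nonzero entries. If there is none, then the second
claims show that every feasible packet has more than $s$ nonzero entries. This
proves NP-hardness.

Finally, $(A,B,Q,P,W,N)$ depends only on $d$. Polynomial-size circuits for
these data, preceded by the computation of $(\vx,s)$, would be polynomial-size
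circuits for Exact Cover.
\end{IEEEproof}

The same construction applies to finite-alphabet control (see
\cite{QueGooDeD04}) and to the scheduling of measurements.

\begin{cor}
The following problems, with rational data and horizon $N$, are NP-complete.
\begin{enumerate}
\item Given $a\in(0,1)$ and an interval, decide whether inputs
$u(k)\in\{0,1\}$ can steer the first-order plant $x(k+1)=ax(k)+u(k)$ from
$x(0)=0$ into the interval at time $N$.
\item Given a stable second-order system with a Gaussian initial state, no
process noise, and a scalar output with standard Gaussian white noise, decide
whether $s$ of $N$ measurements suffice to estimate a given linear function of
the initial state to a given error variance.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Both problems are clearly in NP. For the first, take $a=1/\theta$. Then
$\theta^{N-1}x(N)=\sum_ku(k)\theta^k$, and by Lemma~\ref{lem:encoding} it is
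NP-hard to decide whether this sum can be within $\Delta/4$ of $b(\theta)$.

For the second, let $\vc{g}_k\eq[p_k,r_k]^\T$. The least value of $J$ over the
packets supported on $S$ is
\[
 \vxi^\T\Bigl(\sum_{k\geq N}\vc{g}_k\vc{g}_k^\T
 +\sum_{k\in S}\vc{g}_k\vc{g}_k^\T\Bigr)^{-1}\vxi.
\]
Consider the system with state matrix $\diag(1/\alpha,1/\mu)$, output matrix
$\vc{g}_0^\T$, and prior information matrix
$\sum_{k\geq N}\vc{g}_k\vc{g}_k^\T$. The expression above is the error variance
of the linear function $\vxi^\T$ of its initial state, after measurements at
the times in $S$. By \eqref{eq:no} and \eqref{eq:yes}, the values $s=N-\zeta$
and $G+\zeta+\Delta^4$ separate the two cases of Lemma~\ref{lem:encoding}.
\end{IEEEproof}

\section{Example}
\label{sec:example}

The effect of the single additional entry can be seen without any assumption
from complexity theory. Let $N\geq10$, and apply Lemma~\ref{lem:embedding} with
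$n=3$ and $\theta=3/2$. The plant is
\[
 A=\diag\Bigl(0,\ \frac{3}{2(1+\delta)},\ 1+\delta\Bigr),\qquad B=[1,1,1]^\T.
\]
Use the weights of that lemma, with $\E=\delta^3I$.

The difference of two distinct binary polynomials has the leading coefficient
$\pm1$, so it does not vanish at $3/2$. If the degrees are less than $N$, its
value there has modulus at least $2^{-N}>\Delta/2$. Now let $b$ be any binary
polynomial of degree less than $N$, put $\zeta=b(1)$, and let $\vx$ be the
corresponding state. By the lemma, there is a feasible packet with the zero
pattern $b$, and every feasible packet with at least $\zeta$ zero entries has
exactly this pattern.

Thus each of the $2^N$ supports is the unique optimal support for some state.
A codebook that attains $s^\star(\vx)$ at every state must contain them all. By
Theorem~\ref{thm:one}, a codebook with $N^{O(1)}$ members needs at most
$s^\star(\vx)+1$ entries at every state, for the same plant and weights.

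\section{Conclusions}
\label{sec:conclusion}

We have determined how sparse a control packet can be made in polynomial time,
for reachable single-input plants of fixed order with the Riccati terminal
weight. The optimum is attainable up to order two. From order three on it is
NP-hard, but it can always be approached to within one entry without relaxing
the cost bound.

Some questions remain open. The exponent $O(n^3)$ is a worst-case bound, and we
have not studied the size of the pruned lists numerically. Our hard plants vary
with $N$, so the exact complexity for a single fixed plant is not settled. It
would also be useful to extend Theorem~\ref{thm:one} to several inputs and to
arbitrary terminal weights.

\end{document}
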